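# An Identifiability Threshold for the Diffusion Approximation of Temporal-Difference Learning with Linear Features

Claude

*Autonomous unpublished manuscript*

## Abstract

With $d$ linear features on $n>d$ states, temporal-difference (TD) learning only approximates the value function, and its mean ODE does not determine the true one. Forzo et al. (2026) refined this ODE to an SDE whose diffusion matrix is the long-run covariance of the TD noise. We ask how much of the environment the SDE determines, and find a sharp threshold at $d=\sqrt{2n}+O(1)$. Above it, the SDE of almost every model determines the transition matrix, rewards, discount factor and features, up to a relabeling and a sign. It therefore determines the true value function. Below it, every function close to the true value function is compatible with the same SDE. We also show that $O(\sqrt n)$ random features determine any given chain, with no genericity assumption on the chain.

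## 1 Introduction and related work

Linear TD learning evaluates a policy through a small number of features (Sutton, 1988; Tsitsiklis & Van Roy, 1997). Its mean dynamics are

$$\dot\theta=b-A\theta. \tag{1}$$

The pair $(A,b)$ is a compressed model of the environment (Parr et al., 2008). The compression loses information: environments with different value functions can share the same ODE.

Forzo et al. (2026) model the fluctuations of TD with stepsize $\alpha$ by

$$d\Theta_t=(b-A\Theta_t)\,dt+\sqrt\alpha\,B(\Theta_t)\,dW_t,\qquad B(\theta)B(\theta)^\top=\Gamma(\theta). \tag{2}$$

They identify $\Gamma(\theta)$ as the long-run covariance of the Markovian noise and construct an affine factor $B$. They then use $\Gamma(\theta^\star)$, where $\theta^\star=A^{-1}b$, to explain the error floor.

We study the inverse question: *does the SDE determine the environment that produced it?* A record of every visited feature vector would generically do so. The SDE keeps much less, namely two moments of long sums of updates. However, $\Gamma$ is a matrix-valued quadratic polynomial with about $d^4/4$ coefficients, while a chain has about $n^2$ parameters. Counting therefore leaves room for identification up to $n\approx d^2/2$. We prove that this bound is attained.

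The closest work in reinforcement learning recovers transition kernels from value functions (Adamczyk, 2025; Letcher et al., 2026) or from optimal actions for all rewards (Batra, 2026). Under a fixed policy a value function consists of $n$ numbers, so a dense chain requires order $n$ of them. We use a single reward, and features that cannot represent its value function. Bernstein & Sheldon (2016) estimate a chain from lagged moments of aggregate counts, with one observed coordinate per state. In $\Gamma$, all lags have already been summed.

The idea that fluctuations identify more than means appears in network tomography (Vardi, 1996) and in gene-network inference (Munsky et al., 2009). Fourth-order cumulants identify order $d^2$ sources from $d$ sensors (De Lathauwer et al., 2007), and one of our steps borrows their search for rank-one matrices in a linear span. We use generic identifiability in the sense of Allman et al. (2009). We know of no earlier identifiability result for (2).

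**Contributions.** We locate the number of features at which the SDE identifies a generic model, leaving at most three values of $d$ undecided. Below this window, we show that the value function is locally unconstrained. Finally, we give a random feature map of optimal order that identifies any given chain.

## 2 Assumptions and problem setting

**Assumptions.** **(A1)** The chain $(S_k)$ on $\{1,\dots,n\}$ is irreducible and aperiodic, and $\gamma\in(0,1)$. **(A2)** Given the state sequence, the rewards $R_{k+1}$ are bounded and independent, with mean $r(S_k)$ and variance $\varsigma(S_k)$.

**Markov reward process.** Let $P$ be the transition matrix and $\mu$ its stationary law. The feature matrix $\Phi\in\mathbb R^{n\times d}$ has rows $\phi_s^\top$. A *model* is a tuple $(\gamma,P,\Phi,r,\varsigma)$, and its value function is $V^\pi=(I-\gamma P)^{-1}r$. "Almost every" refers to Lebesgue measure on these parameters.

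**Temporal-difference learning.** The recursion is $\theta_{k+1}=\theta_k+\alpha H_k(\theta_k)$, where

$$H_k(\theta)=\bigl(R_{k+1}+\gamma\phi_{S_{k+1}}^\top\theta-\phi_{S_k}^\top\theta\bigr)\phi_{S_k}.$$

For the stationary chain,

$$b-A\theta=\mathbb E H_0(\theta),\qquad \Gamma(\theta)=\sum_{k\in\mathbb Z}\operatorname{Cov}\bigl(H_0(\theta),H_k(\theta)\bigr).$$

Two models have *the same SDE* if these functions of $\theta$ agree. They are *isomorphic* if they differ by a relabeling of states and possibly by the sign change $(\Phi,r)\mapsto(-\Phi,-r)$. Isomorphic models have the same SDE. Splitting a state into identical copies also preserves the SDE, so we must bound the number of states of a competing model.

## 3 From the SDE back to the Markov reward process

**Main challenges.** First, $\Gamma$ depends nonlinearly on $P$, through a matrix inverse. Second, a Jacobian computation cannot exclude distant models with the same SDE. Third, generic statements say nothing about sparse or symmetric chains.

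**Approach.** We write $\Gamma$ in a form whose nonlinear part vanishes on $\gamma$-harmonic functions, that is, on solutions of $V=\gamma PV$. No Markov chain has a nonzero solution, but matrices with signed entries do, and generic ranks can be computed at such a matrix. One additional feature then removes the remaining finite ambiguity. For a given chain, we use functions that are $\gamma$-harmonic on a small set of states.

*Table 1. Features needed to identify a generic $n$-state model.*

| Description of TD | Coefficients | Number of features |
|---|---|---|
| ODE | $A,b$ | at least $n$ (Theorem 3.3) |
| Ornstein–Uhlenbeck limit | $A,b,\Gamma(\theta^\star)$ | at least $\sqrt{2/3}\,n-O(1)$ (counting) |
| SDE (this work) | $A,b,\Gamma(\cdot)$ | $\sqrt{2n}+O(1)$, necessary and sufficient |

**A factorized covariance.** Products of vectors are entrywise. Write $D_x=\operatorname{diag}(x)$ and $\mu(x)=\mu^\top x$, and set

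$$D=D_\mu,\quad M=DP,\quad T=D-\gamma M,\quad C=D-\gamma^2M,\quad G=(D-M+\mu\mu^\top)^{-1}-\mathbf 1\mathbf 1^\top .$$

Then $A=\Phi^\top T\Phi$ and $b=\Phi^\top Dr$.

**Proposition 3.1 (Closed form of the diffusion matrix).** *Let $f=\Phi v$ and $V=\Phi\theta$, and put*

$$u=f\cdot TV,\qquad w=V\cdot T^\top f,\qquad z=D(fr),\qquad a=f^\top TV .$$

*Then $v^\top\Gamma(\theta)v=Q(f,V)-2L(f,V)+K(f)$, where*

$$
\begin{aligned}
Q&=-(f^2)^\top CV^2+2w^\top Gu+2a\,\mu(fV)-a^2,\\
L&=w^\top Gz+z^\top Gu-\mu(f^2Vr)+\mu(fr)\mu(fV),\\
K&=2z^\top Gz-\mu(f^2r^2)+\mu(fr)^2+\mu(\varsigma f^2).
\end{aligned}\tag{3}
$$

*In particular,*

$$u=0\ \text{ or }\ w=0\quad\Longrightarrow\quad Q(f,V)=-(f^2)^\top CV^2. \tag{4}$$

The proof is in Appendix C. The three terms have different degrees in $\theta$, so knowing the SDE is equivalent to knowing $(A,b,Q,L,K)$.

Formula (4) explains the threshold. The drift tests the chain against $d$ features, whereas the diffusion tests it against their $\binom{d+1}2$ products.

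**The identifiability threshold.**

**Theorem 3.2 (Identification above the threshold).** *Let $6\le n\le\binom{d-1}2+1$. For almost every model with $n$ states and $d$ features, every model with at most $n$ states and the same SDE is isomorphic to it.*

Neither the discount factor nor the features are assumed known. If $\Phi$ is known, it fixes the labeling and the sign, and $V^\pi$ is determined exactly.

**Theorem 3.3 (No local constraint below the threshold).** *Fix $\gamma$ and $\Phi$.*

*(a) Suppose that no nonzero polynomial of degree at most two vanishes at all of $\phi_1,\dots,\phi_n$. This holds for almost every $\Phi$ when $n\ge\binom{d+2}2$. Then, for almost every $(P,r,\varsigma)$, every vector in some $\mathbb R^n$-neighborhood of $V^\pi$ is the value function of a model with the same $\gamma$, the same $\Phi$ and the same SDE.*

*(b) The same conclusion holds for the ODE if no nonzero polynomial of degree at most one vanishes at all the $\phi_s$. This holds for almost every $\Phi$ when $n>d$.*

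The proofs are in Appendices D and E. Let $d_n$ be the largest $d$ with $\binom{d+2}2\le n$. Theorem 3.3(a) applies for $d\le d_n$, and Theorem 3.2 for $d\ge d_n+4$. For example, with 1,000 states, 43 generic features leave the value function locally unconstrained and 47 determine the whole model. The ODE needs 1,000.

### 3.1 Beyond generic models: an arbitrary chain

Let $m=\lceil\sqrt n\rceil$, and place the states in distinct cells of an $m\times m$ grid, in any order. Take as features the indicators of the grid's rows and columns, together with $500m$ independent standard Gaussian vectors in $\mathbb R^n$. Only their span matters, so redundant features may be dropped.

**Theorem 3.4 (Identification of any given chain).** *Fix $n\ge2$, $\gamma$, and any $P$ satisfying (A1). With probability one, these at most $502\lceil\sqrt n\rceil$ features have the following properties, among models with the same $\gamma$ and $\Phi$.*

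*(a) Whatever the rewards, every model with the same SDE has transition matrix $P$.*

*(b) If $P_{ss}>0$ for all $s$, the SDE also determines $r$, $\varsigma$ and $V^\pi$.*

The proof is in Appendix F. Part (a) uses only $A$ and $Q$, so it also covers rewards whose law depends on both $S_k$ and $S_{k+1}$.

The order $\sqrt n$ is optimal. With zero rewards, the SDE has $d^2+\binom{d+1}2^2$ coefficients. If this is less than $n(n-1)$, then for every $\Phi$ almost every chain shares its SDE with a continuum of others.

**Remark 3.5 (Part (b) needs a hypothesis).** Take a directed $n$-cycle with one self-loop, at state 1. If $d<n-1$, there is $x\neq0$ with $x_1=0$ and $\sum_sx_s\phi_s=0$. The partial sums of $x_{S_k}\phi_{S_k}$ are bounded, so the rewards $r$ and $r+x$ give the same SDE.

**Interpretation for the TD iterates.** Start TD at $\theta$ with the chain at stationarity. As $\alpha\to0$, the displacement $(\theta_k-\theta)/\alpha$ converges to $\sum_{i<k}H_i(\theta)$. This sum has mean $k(b-A\theta)$ and covariance $k\Gamma(\theta)+O(1)$. The theorems therefore describe what two moments of long blocks of TD updates reveal, as the starting point varies. They do not rely on any approximation bound for (2).

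## 4 Scope and conclusion

With $d$ features, the ODE and the Ornstein–Uhlenbeck limit can identify generic environments with only $O(d)$ states. The SDE identifies environments with about $d^2/2$ states, including the part of the value function outside the feature span. The extra information lies in the dependence of $\Gamma$ on $\theta$.

**Limitations and extensions.** Our results concern exact coefficients. We give neither an efficient reconstruction algorithm nor a sample-complexity bound, and the inversion may be ill-conditioned near the threshold. Up to three values of $d$ remain undecided, and the constant 502 is not optimized. The null set in Theorem 3.4 depends on $P$. For a single feature map that separates all chains, we prove only the bound $O(n^{2/3})$ (Remark F.1).

## Impact statement

This work is theoretical. It shows that summing many TD updates does not in principle conceal the environment, which may matter when such sums are shared.

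## A Notation and appendix roadmap

| Symbol | Meaning |
|---|---|
| $\mathcal M$ | affine space of real matrices with $M\mathbf 1=M^\top\mathbf 1$ and $\mathbf 1^\top M\mathbf 1=1$ |
| $e_s$ | indicator of state $s$ |
| $X_s$ | $\phi_s\phi_s^\top$, also viewed as a quadratic form |
| $\mathcal U$ | span of $X_1,\dots,X_n$ |
| $F$, $F^2$ | column span of $\Phi$, and span of products of two of its elements |
| primes | quantities of a competing model |

The map $P\mapsto M$ is injective, and it identifies positive stochastic matrices diffeomorphically with an open subset of $\mathcal M$. With $\mu=M\mathbf 1$, the formulas (3) extend to rational functions on $\mathcal M$.

Appendix B collects dimension-counting tools. Appendix C proves Proposition 3.1 and constructs the signed matrix at which we compute ranks. Appendices D–F prove the three theorems.

## B Preliminaries

We use the standard dimension theory of semialgebraic sets (Bochnak et al., 1998), in three forms.

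**(F1)** A matrix of rational functions on an affine space has maximal rank outside a proper algebraic subset. Full generic rank can thus be checked at any point where the matrix is defined.

**(F2)** Let $\Psi$ be a rational map on an affine space of dimension $N$, with injective differential at some point. Let $\mathcal E$ be a proper algebraic subset of that space, and let $\mathcal S$ be a semialgebraic subset of the target with $\dim\mathcal S<N$. Then, for almost every $x$, we have $\Psi(x)\notin\mathcal S$, and the fiber through $x$ is finite and disjoint from $\mathcal E$.

To see this, enlarge $\mathcal E$ to contain the poles and the points where the differential is not injective. Off $\mathcal E$, fibers are discrete and semialgebraic, hence finite. The preimage of $\Psi(\mathcal E)\cup\mathcal S$ therefore has dimension less than $N$.

**(F3)** If a semialgebraic family of sets has a parameter set of dimension $j$, and each set has codimension greater than $j$, then their union is null.

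**Lemma B.1 (Two-sided sketches).** *Let $Y\in\mathbb R^{n\times n}$ have rank $j$, and let $0\le\ell<\min(j,p)$. The pairs $\Phi_1,\Phi_2\in\mathbb R^{n\times p}$ with $\operatorname{rank}(\Phi_1^\top Y\Phi_2)\le\ell$ form a set of codimension at least $\frac34(\min(j,p)-\ell)(p-\ell)$.*

*Proof.* The condition $\operatorname{rank}(\Phi_1^\top Y)=i$ has codimension $(j-i)(p-i)$. Given such a $\Phi_1$, the condition on $\Phi_2$ has codimension $(i-\ell)_+(p-\ell)$.

Put $x=\min(j,p)-\ell$, $y=p-\ell\ge x$ and $t=i-\ell$. If $t\le0$, the sum of the two codimensions is at least $xy$. Otherwise it is at least

$$(x-t)(y-t)+ty=xy-t(x-t)\ge\tfrac34xy.\qquad\square$$

## C The covariance formula and a harmonic point

*Proof of Proposition 3.1.* For a function $g(s,t)$ of a transition, put

$$g_{\rm out}(s)=\sum_tM_{st}g(s,t),\qquad g_{\rm in}(t)=\sum_sM_{st}g(s,t).$$

The fundamental-matrix identity gives $G=\sum_{k\ge0}(P^k-\mathbf 1\mu^\top)D^{-1}$. Summing over lags, the long-run covariance of two such functions is

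$$\langle\!\langle g,h\rangle\!\rangle=\mathbb E[gh]-\mathbb Eg\,\mathbb Eh+g_{\rm in}^\top Gh_{\rm out}+h_{\rm in}^\top Gg_{\rm out}.\tag{5}$$

Take $g(s,t)=f_s(V_s-\gamma V_t)$ and $h(s,t)=f_sr_s$. Then $v^\top H_k(\theta)$ equals $(h-g)(S_k,S_{k+1})$ plus centered reward noise. By (A2), that noise adds $\mu(\varsigma f^2)$ to the long-run variance. Moreover, $\mathbb Eg=a$, $\mathbb Eh=\mu(fr)$, and

$$g_{\rm out}=u,\quad g_{\rm in}=w-(D-M)^\top(fV),\quad h_{\rm out}=z,\quad h_{\rm in}=z-(D-M)^\top(fr).$$

Since $(D-M)G=I-\mu\mathbf 1^\top$, for every $x$ we have

$$
\begin{aligned}
g_{\rm in}^\top Gx&=w^\top Gx-(fV)^\top x+\mu(fV)\mathbf 1^\top x,\\
h_{\rm in}^\top Gx&=z^\top Gx-(fr)^\top x+\mu(fr)\mathbf 1^\top x.
\end{aligned}
$$

Direct expansion gives $\mathbb Eg^2-2(fV)^\top u=-(f^2)^\top CV^2$ and $\mathbb E[gh]=(fr)^\top u$. Substituting in (5) yields (3), with

$$Q=\langle\!\langle g,g\rangle\!\rangle,\qquad L=\langle\!\langle g,h\rangle\!\rangle,\qquad K=\langle\!\langle h,h\rangle\!\rangle+\mu(\varsigma f^2).$$

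Finally, (4) follows from $a=\mathbf 1^\top u=\mathbf 1^\top w$. $\square$

**The harmonic point.** Suppose that $F$ contains neither $\mathbf 1$ nor any $e_s$. Then there is a signed vector $\mu$ with no zero entry such that $\Phi^\top\mu=0$ and $\mathbf 1^\top\mu=1$. Define

$$M^\circ=\gamma^{-1}\bigl(D-(1-\gamma)\mu\mu^\top\bigr).$$

Then $M^\circ\in\mathcal M$ and $M^\circ\mathbf 1=\mu$. The matrix $D^{-1}(D-M^\circ+\mu\mu^\top)$ has eigenvalues $1$ and $-(1-\gamma)/\gamma$, so (3) is defined at $M^\circ$. There,

$$T=(1-\gamma)\mu\mu^\top,\qquad C=(1-\gamma)(D+\gamma\mu\mu^\top),\qquad G=-\tfrac{\gamma}{1-\gamma}(D^{-1}-\mathbf 1\mathbf 1^\top).\tag{6}$$

In particular, $C$ is invertible and $T\Phi=T^\top\Phi=0$. Hence $u=w=0$ and $a=0$ for all $v$ and $\theta$. Linearizing here tests the unknown against products of harmonic functions, as in Calderón's (1980) treatment of the inverse conductivity problem.

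## D Proof of identification above the threshold

Define $\psi_s=-T_{ss}^{-1}\sum_{t\ne s}T_{st}\phi_t$.

**Lemma D.1 (Finitely many competitors).** *Let $d+1\le n\le\binom d2+1$. For almost every $(\gamma,M,\Phi)$:*

1. *no triple with fewer states, and only finitely many with $n$ states, have the same $(A,Q)$;*
2. *at each of these triples, the linear map $r\mapsto(b,L)$ is injective;*
3. *$X_1,\dots,X_n$ are linearly independent, and remain so when any one $X_s$ is replaced by $\psi_s\psi_s^\top$.*

*Proof.* Fix $\gamma\in(0,1)$ and a generic $\Phi$. Since $n>d$, a harmonic point exists. Squares of linear forms span all quadratic forms, and $n-1\le\binom d2$. So, for each $s$,

$$\text{the restrictions of }X_t\ (t\ne s)\text{ to }\phi_s^\perp\text{ are linearly independent.}\tag{7}$$

In particular, $X_1,\dots,X_n$ are independent.

We show that $(\gamma,M,\Phi)\mapsto(A,Q)$ has injective differential at the harmonic point. Consider a variation, denoted by dots, with $\dot A=0$ and $\dot Q=0$. The term $w^\top Gu$ vanishes to second order, and $a=\dot a=0$. By (3),

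$$\sum_{s,t}\Bigl[\dot C_{st}X_s\otimes X_t+C_{st}\bigl(\dot X_s\otimes X_t+X_s\otimes\dot X_t\bigr)\Bigr]=0.$$

Reduce the first tensor factor modulo $\mathcal U$. The $X_t$ are independent and $C$ is invertible, so $\dot X_s\in\mathcal U$ for every $s$. As $\dot X_s$ vanishes on $\phi_s^\perp$, (7) gives $\dot X_s=2\epsilon_sX_s$ for some $\epsilon_s\in\mathbb R$. Therefore

$$\dot\phi_s=\epsilon_s\phi_s,\qquad\dot C=-2(D_\epsilon C+CD_\epsilon).\tag{8}$$

Put $\eta=(1-\gamma)\mu$. The following identities hold on the whole parameter space:

$$C=D_\eta+\gamma T,\qquad C\mathbf 1=(1+\gamma)\eta,\qquad\mathbf 1^\top\eta=1-\gamma.$$

At the harmonic point, $\Phi^\top\dot T\Phi=\dot A=0$ and $C\Phi=D_\eta\Phi$. Computing $\Phi^\top\dot C\Phi$ from the first identity and from (8) gives

$$\sum_s\dot\eta_sX_s=-4\sum_s\epsilon_s\eta_sX_s,$$

so $\dot\eta=-4\epsilon\eta$.

Next, differentiate the second identity. Using (8) and $(C\epsilon)_s=\eta_s(\epsilon_s+\gamma\mu(\epsilon))$, and dividing by $\eta_s$, we get

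$$\dot\gamma=2\gamma\bigl(\epsilon_s-\mu(\epsilon)\bigr)\quad\text{for all }s.$$

Summing against $\mu$ gives $\dot\gamma=0$, so $\epsilon$ is constant. The third identity then gives $\epsilon=0$. Thus $\dot\Phi$, $\dot\mu$ and $\dot C$ vanish, and so does $\dot M$. The differential is injective.

At the same point, $b=0$ and $L=0$ imply $\mu(f^2Vr)=0$ for all $f,V\in F$. Independence of the $X_s$ then gives $r=0$. Also, $\psi_s=\phi_s$ there, because $T\Phi=0$.

By (F1), claim 3 and the injectivity of $r\mapsto(b,L)$ hold outside a proper algebraic set $\mathcal E$. Apply (F2), taking for $\mathcal S$ the image of the parameter spaces with fewer states. This gives claims 1 and 2. $\square$

*Proof of Theorem 3.2.* Let $d_0$ be the least integer with $n\le\binom{d_0}2+1$. Then $d_0\le d-1$, and $d_0\le n-2$ because $n\ge6$. So Lemma D.1 applies with both $d_0$ and $d_0+1$ features.

It suffices to treat $d=d_0+1$. For larger $d$, apply that case to the first $d_0$ features together with each other feature in turn. The relabeling and sign are the same each time, since the first $d_0$ features generically determine them.

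Write $\Phi=[\Phi_0,h]$ with $h\in\mathbb R^n$, and consider a competing model with the same SDE. By Lemma D.1, it has $n$ states. Below we exclude null sets of $\varsigma$ given $(\gamma,M,\Phi,r)$, and null sets of $h$ given $(\gamma,M,\Phi_0)$. All exceptional sets are semialgebraic, so Fubini's theorem applies.

*Step 1: the span of the $X_s$.* By Lemma D.1, $(\gamma',M',\Phi',r')$ lies in a finite list that does not depend on $\varsigma$. For each item of the list, $K=K'$ forces $\sum_s\mu_s\varsigma_sX_s$ into a fixed translate of $\mathcal U'$. For almost every $\varsigma$, this is possible only if $\mathcal U\subseteq\mathcal U'$. Since $\dim\mathcal U=n\ge\dim\mathcal U'$, we get $\mathcal U'=\mathcal U$.

*Step 2: varying the last feature.* By Lemma D.1 for $\Phi_0$, the triple $(\gamma',M',\Phi_0')$ lies in a finite list that does not depend on $h$. Each item gives rise below to finitely many polynomials in $h$. We exclude the zero sets of those that are not identically zero. Any of these polynomials that vanishes at our $h$ then vanishes for all $h$.

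*Step 3: the features up to scale.* Write $X_t'=\sum_s\lambda_{ts}X_s$. The upper-left $d_0\times d_0$ blocks $X_s^0$ are independent, so $\lambda$ is determined by $\Phi_0$ and $\Phi_0'$. The $2\times2$ minors of $\sum_s\lambda_{ts}X_s$ vanish at our $h$, hence for all $h$.

If $\lambda_{ts}\neq0$, take $h=e_s$. The last diagonal entry is then $\lambda_{ts}$. Its Schur complement is $\sum_{i\ne s}\lambda_{ti}X_i^0$, which must vanish. So each row of $\lambda$ has at most one nonzero entry.

By Step 1, $\lambda$ is invertible. After relabeling, $\Phi'=D_c\Phi$ with every $c_s\ne0$. Both the relabeling and $c$ are determined by $\Phi_0$ and $\Phi_0'$.

*Step 4: the chain up to scale.* Put $\tilde T=D_cT'D_c$ and $\tilde C=D_c^2C'D_c^2$. By Step 2, the triples $(\gamma,M,[\Phi_0,h])$ and $(\gamma',M',D_c[\Phi_0,h])$ have the same $(A,Q)$ for every $h$. In particular,

$$h^\top\tilde Th=h^\top Th\quad\text{for all }h\in\mathbb R^n.\tag{9}$$

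Now take $f=h=e_s$, and in this paragraph let $\phi_t$ and $\psi_s$ refer to $\Phi_0$. Given $\theta\in\mathbb R^{d_0}$, set $V_t=\phi_t^\top\theta$ for $t\ne s$ and $V_s=\psi_s^\top\theta$. Then $V$ lies in the span of $[\Phi_0,e_s]$, and $(TV)_s=0$. Equality of the drifts gives $(\tilde TV)_s=0$. So (4) applies to both models and yields

$$\sum_t(C-\tilde C)_{st}V_t^2=0\quad\text{for all }\theta.$$

By Lemma D.1(3), $\tilde C=C$.

*Step 5: removing the scale.* We may assume that $M$ has positive entries. For $s\ne t$, Step 4 gives

$$(\gamma'c_sc_t)^2M'_{st}=\gamma^2M_{st},\qquad\gamma'c_sc_t(M'_{st}+M'_{ts})=\gamma(M_{st}+M_{ts}).$$

Symmetrizing the first equation and dividing by the second gives $\gamma'c_sc_t=\gamma$. Since $n\ge3$, $c$ is a constant, and $\gamma'c^2=\gamma$.

Equation (9) with $h=\mathbf 1$ gives $c^2(1-\gamma')=1-\gamma$. Hence $c=\pm1$ and $\gamma'=\gamma$. Then $C'=C$, whose row sums give $\mu'=\mu$, so $M'=M$. Lemma D.1(2) gives $r'=cr$. Finally, $K'=K$ and the independence of the $X_s$ give $\varsigma'=\varsigma$. $\square$

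## E Proof of non-identification below the threshold

*Proof of Theorem 3.3.* (a) The hypothesis says that $\mathbf 1$, the columns of $\Phi$, and their $\binom{d+1}2$ products are linearly independent. Thus $\mathbb R\mathbf 1\oplus F\oplus F^2$ is a direct sum. Also $e_s\notin F$, since $e_s^2=e_s$. So a harmonic point exists.

Use $(M,V^\pi,\varsigma)$ as coordinates, with $r=D^{-1}TV^\pi$. By (F1) and the submersion theorem, it suffices to show that

$$(M,V^\pi,\varsigma)\mapsto(A,b,Q,L,K,V^\pi)$$

has surjective differential at one point. Here $Q$, $L$ and $K$ range over all forms in $(v,\theta)$ of bidegrees $(2,2)$, $(2,1)$ and $(2,0)$.

Choose $M=M^\circ$ and hold $V^\pi=\mathbf 1/(1-\gamma)$ fixed, so that $r=\mathbf 1$ for every $M$. We must realize every variation of $(A,b,Q,L,K)$.

First, the variations $\dot M=D_x$ with $\mathbf 1^\top x=0$ give $\dot b=\Phi^\top x$, which is arbitrary.

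Next, take $\dot M=-N/\gamma$ with $N\mathbf 1=N^\top\mathbf 1=0$. Then $\dot\mu=0$, $\dot b=0$, $\dot T=N$ and $\dot C=\gamma N$. By (6), $Gz=G^\top z=-\frac\gamma{1-\gamma}f$. Differentiating (3) gives

$$
\begin{aligned}
v^\top\dot A\theta&=f^\top NV,\\
\dot Q&=-\gamma(f^2)^\top NV^2+2\mu(fV)\,f^\top NV,\\
\dot L&=-\tfrac\gamma{1-\gamma}\bigl[(f^2)^\top NV+f^\top N(fV)\bigr].
\end{aligned}
$$

The bilinear form $N$ can be prescribed freely on $F\oplus F^2$. Set its $F\times F^2$ block to zero. Its blocks on $F\times F$, $F^2\times F^2$ and $F^2\times F$ then realize any $\dot A$, $\dot Q$ and $\dot L$.

Finally, varying $\varsigma$ changes only $K$, by the quadratic form $\sum_s\mu_s\dot\varsigma_sX_s$. This is arbitrary, because the products of the features are independent.

(b) Here $b=\Phi^\top TV^\pi$. At $V^\pi=\mathbf 1/(1-\gamma)$ and any $M$, the same variations $D_x$ and $-N/\gamma$ realize every $(\dot A,\dot b)$. This needs only the independence of $\mathbf 1$ and the columns of $\Phi$. We conclude as in (a). $\square$

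## F Proof of identification of any given chain

*Proof of Theorem 3.4.* Let $p=250m$, and split the Gaussian features into $\Phi_1,\Phi_2\in\mathbb R^{n\times p}$. For a competing chain $P'$, put

$$\Delta=C'-C,\qquad E=T'-T.$$

Each of these matrices determines $P'$, since its row sums determine $\mu'$. Off the diagonal, $\Delta=\gamma E$.

For a set $I$ of states, let

$$\mathcal H_I=\{V:(TV)_s=(T'V)_s=0\text{ for all }s\in I\},$$

a subspace of codimension at most $2|I|$. By (4),

$$(Q-Q')(f,V)=(f^2)^\top\Delta V^2\quad\text{if }\operatorname{supp}f\subseteq I\text{ and }V\in\mathcal H_I.\tag{10}$$

There are about $n^2$ parameters in $P'$ and only $O(n^{3/2})$ in the features, so (F3) cannot be applied directly. We first use the grid features to reduce the set of competitors.

*Step 1: a competitor differs sparsely from $P$.* Let $\ell=8m-4$. Almost surely, for all $x\in\mathbb R^n$,

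$$\operatorname{rank}(\Phi_1^\top D_x\Phi_2)\le\ell\quad\Longrightarrow\quad|\operatorname{supp}x|\le\ell.\tag{11}$$

Indeed, the vectors with $j>\ell$ nonzero entries form a $j$-dimensional family. By Lemma B.1 and (F3), it suffices to check that $j<\frac34(\min(j,p)-\ell)(p-\ell)$. For $j\le p$, this follows from $j\le(\ell+1)(j-\ell)$ and $\ell+1<\frac34(p-\ell)$. For $j>p$, it follows from $n<\frac34(p-\ell)^2$.

Suppose that $P'$ has the same $(A,Q)$ as $P$. Let $f_1$ and $f_2$ indicate the grid row and column through $s$, and let $I$ be the union of that row and column. Then $f_1f_2=e_s$ and $|I|\le2m-1$. Polarizing (10) in both arguments gives

$$\sum_t\Delta_{st}V_1(t)V_2(t)=0\quad\text{for all }V_1,V_2\in F\cap\mathcal H_I.$$

If $x$ is row $s$ of $\Delta$, the bilinear form $\Phi_1^\top D_x\Phi_2$ therefore vanishes on a product of two subspaces of codimension at most $4m-2$. Its rank is at most $\ell$, and (11) applies.

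Exchanging the roles of $f$ and $V$, and using the case $w=0$ of (4), gives the same bound for columns. Hence $\Delta$ and $E$ have at most $8m$ nonzero entries in each row and column. Call any chain $P'$ with this property a *candidate*. The set of candidates does not depend on the features.

*Step 2: counting candidates.* Call a set $I$ of rows *rich* if there are six disjoint column sets $J_1,\dots,J_6$ such that each submatrix $\Delta_{I,J_i}$ is square and invertible. The empty set is rich. Let $\rho$ be the largest size of a rich set. We claim that

$$\dim\{\text{candidates with a given }\rho\}\le56m\rho+5m^2.\tag{12}$$

Take a rich set $I$ of size $\rho$, and let $J=\bigcup_iJ_i$. For $s\notin I$, consider the six residual rows

$$\Delta_{s,\cdot}-\Delta_{s,J_i}\Delta_{I,J_i}^{-1}\Delta_{I,\cdot},\qquad i=1,\dots,6.$$

Suppose that each has at least six nonzero entries outside $J$. Then we can pick one such entry from each, in six distinct columns. These entries are nonzero Schur complements, so $I\cup\{s\}$ is rich, a contradiction.

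Thus some residual has at most five nonzero entries outside $J$. After finitely many combinatorial choices, $\Delta$ is a rational function of:

- at most $8m\rho$ entries in the rows $I$;
- at most $48m\rho$ entries in the columns $J$;
- at most $5n\le5m^2$ residual entries.

This proves (12).

*Step 3: few feature maps fail to detect a given candidate.* Fix a candidate with a rich set $I$ of size $\rho$. Work over $\mathbb C$, and let

$$\mathcal B=\{(\Phi_1,\Phi_2):(Q-Q')(\Phi_1v,\Phi_2\theta)=0\text{ for all }v,\theta\}.$$

We claim that

$$\operatorname{codim}\mathcal B\ge(p-2m)\rho/4=62m\rho.\tag{13}$$

The real points of $\mathcal B$ then satisfy the same bound.

Let $\Lambda$ be the linear space of pairs for which the columns of $\Phi_1$ are supported on $I$ and the columns of $\Phi_2$ lie in $\mathcal H_I$. The set $\mathcal B$ is a cone, so each of its irreducible components meets $\Lambda$ at the origin. When two irreducible varieties in $\mathbb C^N$ meet, their intersection has codimension at most the sum of their codimensions (Hartshorne, 1977, Proposition I.7.1). Hence $\operatorname{codim}\mathcal B$ is at least the codimension of $\mathcal B\cap\Lambda$ in $\Lambda$.

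Let $\mathcal Y\subseteq\mathbb C^I$ be the span of the vectors $(\Phi_1v)^2$, and let $j$ be its codimension. By (10), for a pair in $\mathcal B\cap\Lambda$, every column of $\Phi_2$ lies in

$$\mathcal Z=\{V\in\mathcal H_I:\ y^\top\Delta_{I,\cdot}V^2=0\text{ for all }y\in\mathcal Y\}.$$

Let $c$ be the codimension of $\mathcal Z$ in $\mathcal H_I$. We prove two estimates.

*(i) The matrices $\Phi_1$ with a given $j$ have codimension at least $j(p-2m)$ in $\mathbb C^{I\times p}$.* Write $\xi_s$, $s\in I$, for the rows of $\Phi_1$. The matrices $\xi_s\xi_s^\top$ span a space $\mathcal W$ of dimension $\rho-j$. Once $\rho-j$ rows giving a basis are fixed, each of the other $j$ rows lies in $\{\xi:\xi\xi^\top\in\mathcal W\}$.

On an irreducible component of this set of dimension $\delta$, some $\delta$ coordinates are algebraically independent. Their pairwise products are then linearly independent, so $\binom{\delta+1}2\le\dim\mathcal W\le m^2$. Thus $\delta\le2m$, which proves (i).

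*(ii) We have $j+c\ge\rho/4$.* We use a tangent-space argument of the kind applied to bilinear maps by Cohen & Moshkovitz (2021). Take a smooth point $V_0$ of a largest component of $\mathcal Z$. Its tangent space $\mathcal T$ has codimension $c$ in $\mathcal H_I$.

Every $V_1\in\mathcal T$ is the velocity of an analytic curve $V_0+tV_1+t^2V_2+\cdots$ in $\mathcal Z$, with $V_2\in\mathcal H_I$. Hence, for $y\in\mathcal Y$,

$$y^\top\Delta_{I,\cdot}(V_0V_1)=0,\qquad y^\top\Delta_{I,\cdot}(V_1^2+2V_0V_2)=0.$$

By the first equation, the functional $V\mapsto y^\top\Delta_{I,\cdot}(V_0V)$ on $\mathcal H_I$ lies in the $c$-dimensional annihilator of $\mathcal T$. It is therefore zero for all $y$ in a subspace $\mathcal Y_0\subseteq\mathcal Y$ of dimension at least $\rho-j-c$.

For $y\in\mathcal Y_0$, the second equation shows that the diagonal quadratic form $y^\top\Delta_{I,\cdot}V^2$ vanishes on $\mathcal T$. Since $\mathcal T$ has codimension at most $2\rho+c$ in $\mathbb C^n$, this form has at most $4\rho+2c$ nonzero coefficients.

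On the other hand, each $\Delta_{I,J_i}$ is invertible. So a generic $y\in\mathcal Y_0$ gives at least $\dim\mathcal Y_0$ nonzero coefficients in each $J_i$. Therefore

$$6(\rho-j-c)\le4\rho+2c,$$

which proves (ii).

The $p$ columns of $\Phi_2$ contribute codimension at least $pc$. By (i) and (ii), the part of $\mathcal B\cap\Lambda$ with a given $j$ has codimension at least

$$j(p-2m)+p(\rho/4-j)_+\ge(p-2m)\rho/4.$$

This proves (13).

*Step 4: excluding all candidates.* If $\rho\ge m$, the family in (12) has dimension at most $61m\rho$. By (13) and (F3), almost surely none of its members has the same $Q$ as $P$.

The candidates with $\rho<m$ form a family of dimension at most $61m^2$. Consider those with $\operatorname{rank}E=j\ge1$. Such an $E$ is determined by the $j$ rows and $j$ columns through an invertible minor. This subfamily therefore has dimension at most

$$\min(16mj,\,61m^2)<\tfrac34\,p\min(j,p).$$

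Equality of the drifts requires $\Phi_1^\top E\Phi_2=0$. By Lemma B.1 with $\ell=0$ and (F3), almost surely no member satisfies this. Only $E=0$ remains, which proves (a).

*Step 5: rewards.* Define $\Omega\succeq0$ by $f^\top\Omega f=\langle\!\langle f,f\rangle\!\rangle$ for functions $f$ of the current state. If $g-Pg=f-\mu(f)\mathbf 1$, then

$$f^\top\Omega f=\mathbb E\bigl(g(S_1)-Pg(S_0)\bigr)^2.$$

Suppose that every $P_{ss}$ is positive. If this expectation vanishes, then $g(t)=Pg(s)=g(s)$ along every edge $(s,t)$, so $g$ and $f$ are constant. Thus $\ker\Omega=\mathbb R\mathbf 1$.

The grid features span $\mathbf 1$, and $L(f,\mathbf 1)=(1-\gamma)f^\top\Omega(fr)$ by Appendix C. If two models with chain $P$ have the same SDE, then $x=r-r'$ satisfies, by polarization,

$$\Phi_1^\top Y_x\Phi_2=0,\qquad Y_x=\Omega D_x+D_x\Omega.$$

The diagonal of $\Omega$ is positive, so $Y_x\ne0$ whenever $x\ne0$.

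We claim that $\{x:\operatorname{rank}Y_x=j\}$ has dimension at most $j+1$. A tangent vector $\dot x$ at a smooth point satisfies $f^\top Y_{\dot x}f=0$ for all $f\in\ker Y_x$. If the tangent space had dimension at least $j+2$, it would contain a vector $\dot x$ equal to 1 on some $j+2$ states. The functions in $\ker Y_x$ supported on those states form a space of dimension at least two. On that space, $2f^\top\Omega f=f^\top Y_{\dot x}f=0$, which contradicts $\dim\ker\Omega=1$.

For $j\ge1$ we have $\min(j+1,n)<\frac34p\min(j,p)$. By Lemma B.1 and (F3), almost surely $x=0$ is the only solution. Hence $r'=r$, and the value functions agree.

Finally, $K=K'$ gives $\mu((\varsigma-\varsigma')f_1f_2)=0$ for all $f_1,f_2\in F$. Choosing $f_1f_2=e_s$ gives $\varsigma'=\varsigma$. $\square$

**Remark F.1 (One feature map for all chains).** Take instead $m=\lceil n^{1/3}\rceil$ and $p=250m^2$. Place the states in $m$ separate $m\times m$ grids, and use all their row and column indicators. Step 1 is unchanged, and its null set does not depend on $P$.

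The rank-$j$ matrices with at most $8m$ nonzero entries per row and column form a family of dimension at most

$$\min(16mj,\,8m^4)<\tfrac34p\min(j,p).$$

By Lemma B.1 and (F3), almost surely none of them with $j\ge1$ satisfies $\Phi_1^\top E\Phi_2=0$. So a single map with at most $502\lceil n^{1/3}\rceil^2$ features gives different SDEs to any two distinct chains with the same discount factor.
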